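\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\dist}{\mathsf{dist}}
\DeclareMathOperator*{\av}{av}

\begin{document}
\title{Minimax Entrywise Error and Sharp Robustness for Tensor Estimation below the Connectivity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each entry of a symmetric $n\times n\times n$ tensor is observed with probability $p$, with bounded noise. For tensors of fixed rank and $p=n^{-3/2+\kappa}$, Shah and Yu obtained maximum entrywise error (MEE) about $n^{-\kappa/2}+\sqrt\eps$ when every observation may be perturbed by $\eps$, and asked for the best dependence on $\eps$. We show that for every constant $c>0$, however small, $p=cn^{-3/2}$ suffices for a polynomial time estimator to attain the minimax MEE $O(\sqrt{\log n/(pn^2)})$ and the minimax mean squared error $O(1/(pn^2))$. This holds for all incoherent, well conditioned tensors of fixed Tucker rank, and throughout the range $cn^{-3/2}\le p\le n^{-1}$. Earlier entrywise bounds for such tensors required additional logarithmic factors in $p$. We also determine the cost of the perturbation, with its leading constant, when $p=o(1/n)$. For a Lipschitz latent function the optimal MEE is $5\eps+O(\eps^2)$ if the tensor has fixed rank and is well conditioned, and $7\eps+O(\eps^2)$ if no spectral assumption is made. Both values are attained in polynomial time.
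\end{abstract}

\section{Introduction}

Data on three-way interactions, such as ratings indexed by user, item and time, form a tensor of which only a small random part is seen. Tensor estimation is the problem of recovering the expected value of every entry from these noisy observations. Since decisions are usually based on individual entries, one wants a bound on the maximum entrywise error (MEE) as well as on the mean squared error (MSE). Since models are never exact, one also wants to know how much the MEE grows when every observation carries a small systematic error.

An estimator can thus be judged by the number of samples it needs, by its rate of convergence, and by its sensitivity to perturbation. We improve the main theorem of Shah and Yu \cite{SY} in all three respects. In the last two our bounds are optimal.

\subsection{Related Literature}

Shah and Yu \cite{SY} study tensors generated by a Lipschitz function of uniform latent variables that has a finite orthogonal expansion. For $p=n^{-3/2+\kappa}$ with $\kappa\in(0,\frac12)$, their collaborative filtering estimator has MSE $O(n^{-\kappa+\psi})$ and MEE $O(n^{-(\kappa-\psi)/2})$ for every small $\psi>0$. A perturbation of size $\eps$ adds $O(\eps)$ to the first bound and $O(\sqrt\eps)$ to the second. They note that $n^{-3/2}$ is the scale at which the graph of the unfolded tensor becomes connected, and they leave the best dependence on $\eps$ open.

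Faster rates are known when $p\ge n^{-3/2}\,\mathrm{polylog}(n)$. Spectral and sum of squares methods work at this density \cite{BM,MS}. Xia, Yuan and Zhang \cite{XYZ} obtain essentially minimax MSE. Cai, Li, Poor and Chen \cite{CLPC} obtain the entrywise rate $\sqrt{\log n/(pn^2)}$ for incoherent CP models, and Wang, Chen and Wei \cite{WCW} prove entrywise convergence for noiseless Tucker models. Stephan and Zhu \cite{SZ} remove the logarithms from the sample size at the price of a weaker conclusion. They obtain correlated estimates when $pn^{3/2}$ exceeds a Kesten--Stigum type constant, and vanishing relative Frobenius error when $pn^{3/2}\to\infty$. Far fewer samples suffice if there is side information \cite{YX} or if the sampling pattern can be designed \cite{LMSZ}.

An arbitrarily small constant multiple of $n^{3/2}$ samples is known to suffice for planted noisy 3-XOR, which is the case of a rank one sign tensor. This was shown by Mao \cite{Mao}, building on work of Li \cite{Li}, and by Schmidhuber and Hastings \cite{SH} through the Kikuchi hierarchy of \cite{WEM}; see also \cite{HCE}. The algorithms of \cite{Li,Mao,HCE} sum products of observations over small hypergraphs in which all but two vertices have even degree, and they gain from the large number of such hypergraphs. We take this idea from them. Their analysis uses the cancellation of the hidden signs in every product, which has no counterpart for a general tensor.

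\subsection{Contribution}

We answer three questions.
\begin{itemize}
\item[1.] \emph{Are the minimax rates attainable efficiently below the connectivity threshold?} They are, at $p=cn^{-3/2}$ for every $c>0$, for any fixed Tucker rank and without smoothness or orthogonality (Theorem \ref{thm:main}(a)). At $p=n^{-3/2+\kappa}$ our MSE is $O(n^{-1/2-\kappa})$ and our MEE is $O(n^{-1/4-\kappa/2}\sqrt{\log n})$.
\item[2.] \emph{What does a perturbation of size $\eps$ cost in the model of \cite{SY}?} To first order, exactly $5\eps$ (Theorems \ref{thm:main}(b) and \ref{thm:lower}(b)).
\item[3.] \emph{What if the latent function is only Lipschitz?} No rank assumption is needed to make the MEE arbitrarily small, and the cost of the perturbation becomes $7\eps$ (Theorems \ref{thm:lip} and \ref{thm:lower}(c)).
\end{itemize}

The main tool is a similarity matrix built from pairs of cycles in the hypergraph of observations. For \emph{every} bounded tensor, its population version is positive semidefinite and dominates a power of the tensor (Lemma \ref{lem:pos}). Distinct pairs of cycles rarely overlap, so it concentrates with no logarithmic loss (Lemma \ref{lem:cut}).

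The other steps adapt known devices. We cluster by the weak regularity argument of Frieze and Kannan \cite{FK}, implemented with the algorithm of Alon and Naor \cite{AN}. The use of the cut norm at bounded average degree follows \cite{GV}. Step 4 uses a reconstruction formula of the type in \cite{CC}, Step 5 is related to doubly robust nearest neighbors \cite{DR}, and Step $4'$ is McShane's extension formula \cite{McS}.

\section{Preliminaries}

Tensors on $[n]^3$ are symmetric, so an entry is indexed by a multiset of three coordinates. We write $\av$ for a uniform average and $\|\cdot\|_{\max}$ for the largest absolute entry. For $y,z:[n]\to\R$ let $\langle y,z\rangle=\av_u y(u)z(u)$. A function placed in an argument of a tensor is averaged against, and a set is averaged over. For example,
\[
D(u,y,z)=\av_{a,b\in[n]}D(u,a,b)y(a)z(b),\qquad D(u,J,J')=\av_{a\in J,\,b\in J'}D(u,a,b).
\]
An $n\times n$ array $\Phi$ acts by $(\Phi z)(u)=\av_v\Phi(u,v)z(v)$, and $\|\Phi\|_\square=\max_{y,z\in[-1,1]^n}\langle y,\Phi z\rangle$. Given a partition of $[n]$, the projection $\Pi$ replaces a function by its average on each cell. It acts on arrays column by column.

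For objects of constant dimension we use ordinary sums. Thus $\Lambda[\cdot,\cdot,\cdot]$ is the trilinear form of an $r\times r\times r$ tensor and $\Lambda_{(1)}$ is its $r\times r^2$ unfolding. We write $\|\cdot\|$ for the Euclidean or spectral norm, $s_r$ for the $r$-th singular value, and ${}^+$ for the pseudoinverse.

\section{Problem Statement and Model}

Let
\[
M=F+E+Z,\qquad \|F\|_{\max}\le1,\quad \|E\|_{\max}\le\eps,\quad \|Z\|_{\max}\le\sigma\le2,\quad \|M\|_{\max}\le1 .
\]
Here $F$ is the target, $E$ is an arbitrary deterministic perturbation, and $Z$ has independent centered entries. Put $G=F+E=\E M$. We observe $M$ on a set $\Omega$ that contains each entry independently with a known probability $p$, independently of $Z$. Throughout, $c>0$ is a constant and
\[
cn^{-3/2}\le p\le n^{-1},\qquad \rho=\sqrt{\frac{\log n}{pn^2}} .
\]
The MEE of an estimate is $\|\hat F-F\|_{\max}$, and $\MSE(\hat F)=\E\av_{u,v,w}(\hat F-F)(u,v,w)^2$.

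\subsection{Finite spectrum}

We say that $F$ has \emph{spectrum $(r,B,\lambda)$} if $F(u,v,w)=\Lambda[x_u,x_v,x_w]$ for a symmetric core $\Lambda$ and vectors $x_u\in\R^r$ with
\[
\av_u x_ux_u^T=I,\qquad \max_u\|x_u\|\le B,\qquad s_r(\Lambda_{(1)})\ge\lambda>0 .
\]
These are the usual Tucker rank, incoherence and conditioning parameters. They force $B\ge1$ and $\lambda\le\|\Lambda\|_F\le1$.

\subsection{Sufficient representation}

Let $d_F(u,a)=\max_{v,w}|F(u,v,w)-F(a,v,w)|$. For $\tau,\beta\in(0,1]$, we say that $F$ is \emph{$(\tau,\beta)$-represented} if for every $u$ at least $\beta n$ coordinates $a$ satisfy $d_F(u,a)\le\tau$. This is a version of a property used in \cite{SY}.

\subsection{Comparison of Assumptions with Literature}\label{sec:compare}

In the \emph{latent variable model} of \cite{SY}, $F(u,v,w)=f(\theta_u,\theta_v,\theta_w)$ with $\theta_u$ independent and uniform on $[0,1]$. Our upper bounds apply conditionally on $\theta$. If $f$ is $L$-Lipschitz in each variable, with $L\ge1$, then for fixed $\tau$ the Chernoff bound shows that $F$ is $(\tau,\tau/2L)$-represented with probability $1-e^{-\Omega(n)}$.

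The main theorem of \cite{SY} also assumes $f=\sum_{k\le r}\lambda_kq_k^{\otimes3}$, with $q_k$ orthonormal and bounded by some $B_0$. The empirical second moment $\Sigma$ of the vectors $(q_k(\theta_u))_k$ then satisfies $\Sigma\succeq I/2$ with probability $1-e^{-\Omega(n)}$. Multiplying these vectors by $\Sigma^{-1/2}$ shows that $F$ has spectrum $(r,\sqrt{2r}B_0,2^{-3/2}\min_k|\lambda_k|)$. So our assumptions cover that model, over its whole range of $p$.

\section{Algorithm}

Collaborative filtering compares $u$ and $v$ through pairs of observed entries $\{u,a,b\}$, $\{v,a,b\}$, or through chains of such pairs. At $p=cn^{-3/2}$ a given $u$ has at most $c^2$ such pairs in expectation. For small $c$, most coordinates have none.

We replace single entries by cycles. A \emph{loose cycle} of length $\ell$ consists of the entries $\{b_i,a_i,a_{i+1}\}$, $i\in[\ell]$, where $a_{\ell+1}=a_1$ and the $2\ell$ coordinates are distinct. Call the $a_i$ its links and the $b_i$ its pendants. We compare $u$ and $v$ whenever they are pendants of two cycles whose other pendants agree \emph{as sets}. The expected number of such labelled comparisons is about $(\ell-1)!\,c^{2\ell}n$. Whatever $c$ is, this is a large multiple of $n$ for a large constant $\ell$.

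These comparisons yield a coarse partition of the coordinates. Each coordinate lies in about $pn^2\ge c\sqrt n$ observed entries, so its averages against the cells can then be measured accurately. The final estimates are functions of such averages.

\subsection{Formal Description}

The parameters are an integer $A\ge1$, which controls the failure probability, and an accuracy $\gamma\in(0,1]$. Put $T=5A+1$, $m=A+T+2$ and $c_0=c/m$. Let $\alpha_0$ be the absolute constant of Lemma \ref{lem:tools}(a). Let $\ell\ge4$ be the smallest even integer with
\begin{equation}\label{eq:ell}
(\ell-1)!\,c_0^{2\ell}\ge500\cdot9^\ell\eta^{-2},\qquad\text{where }\eta=\frac{\alpha_0}4\Big(\frac\gamma4\Big)^{2\ell}.
\end{equation}
By Stirling's formula, $\ell=O(1+c_0^{-2}\gamma^{-4})$. Put $k=\lceil\eta^{-2}\rceil+1$ and $\nu=\gamma2^{-k}/8$.

\medskip\noindent{\bf Step 1: Sample splitting.}
Let $q=1-(1-p)^{1/m}\ge p/m$. For each observed entry draw $m$ independent Bernoulli($q$) bits, conditioned on not all being zero, and put the entry in the batches that they indicate. The $m$ batches are then independent Bernoulli($q$) samples of the same tensor $M$. Thin $A+1$ of them to density $q_0=c_0n^{-3/2}$ for use in Step 2. Call the others $\Omega_1,\dots,\Omega_{T+1}$. Let $R_t(D)$ equal $D/q$ on $\Omega_t$ and zero elsewhere.

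\medskip\noindent{\bf Step 2: Similarities from pairs of cycles.}
A \emph{configuration} $h$ consists of a permutation $\pi$ of $\{2,\dots,\ell\}$ and $3\ell+1$ distinct coordinates $u_h,v_h,b_2,\dots,b_\ell,a_1,\dots,a_\ell,a'_1,\dots,a'_\ell$. Its $2\ell$ entries form two loose cycles. The first has links $a_i$ and pendants $(u_h,b_2,\dots,b_\ell)$. The second has links $a_i'$ and pendants $(v_h,b_{\pi(2)},\dots,b_{\pi(\ell)})$. Let $\cH$ be the set of configurations, let $M_h$ be the product of $M$ over the entries of $h$, and let
\[
\mu=|\cH|q_0^{2\ell}=(1-o(1))(\ell-1)!\,c_0^{2\ell}n .
\]
Among the thinned batches choose one that contains the fewest configurations. Let $I_h$ indicate that it contains all entries of $h$, and set
\[
\hat\Phi(u,v)=\frac{n^2}\mu\sum_{h:\,u_h=u,\ v_h=v}I_hM_h .
\]

\medskip\noindent{\bf Step 3: Clustering the coordinates.}
Start with a single cell and repeat the following $k$ times. By Lemma \ref{lem:tools}(a), find $y,z\in\{\pm1\}^n$ with $\langle y,(I-\Pi)\hat\Phi z\rangle\ge\alpha_0\|(I-\Pi)\hat\Phi\|_\square$, and split every cell according to $y$. At the end, merge all cells of size less than $\nu n$ into the largest cell. There remain $K\le1/\nu$ cells, each of size at least $\nu n$.

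\medskip\noindent{\bf Step 4: Reconstruction from cell averages.}
For a tensor $W$, let $\hat S_u=(W(u,J,J'))_{J,J'}$ be the row vector of its averages over pairs of cells. Let $\hat H=(W(J,J',J''))_{J,J',J''}$, and let $\hat H_r$ be a best approximation of $\hat H_{(1)}$ of rank at most $r$. Define
\[
\hat\alpha_u=\hat S_u\hat H_r^+\in\R^K,\qquad \Psi(W)(u,v,w)=\hat H[\hat\alpha_u,\hat\alpha_v,\hat\alpha_w].
\]
Starting from $F^{0}=0$, compute for $t=1,\dots,T$
\[
F^{t}=\Psi(W^t),\qquad W^t=F^{t-1}+R_t(M-F^{t-1}).
\]
The first estimate $\hat F_1$ is $F^T$ with its entries clipped to $[-1,1]$.

\medskip\noindent{\bf Step 5: Nearest neighbor correction.}
Given $\tau$, let $N_u=\{a:d_{F^T}(u,a)\le2\tau\}$ and
\[
\cN(D)(u,v,w)=D(u,N_v,N_w)+D(N_u,v,N_w)+D(N_u,N_v,w)-2D(N_u,N_v,N_w).
\]
The second estimate is $\hat F_2=F^T+\cN\big(R_{T+1}(M-F^T)\big)$.

\medskip\noindent{\bf Step $\mathbf{4'}$: Estimation without a spectral assumption.}
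This step replaces Steps 4 and 5. Given $\beta$, a \emph{density} is a function $\phi:[n]\to[0,2/\beta]$ with average one. Let $\cD$ be the set of densities that are constant on cells and whose cell masses $\langle\phi,\mathbf 1_J\rangle$ are multiples of $1/\lceil1/(\gamma\nu)\rceil$. Its size is bounded independently of $n$. With $Y=R_1(M)$, define
\begin{align*}
\dist(u,\phi)&=\max_{\psi,\chi\in\cD}|Y(u,\psi,\chi)-Y(\phi,\psi,\chi)|,\\
\hat F_3(u,v,w)&=\min_{\phi,\psi,\chi\in\cD}\big\{Y(\phi,\psi,\chi)+\dist(u,\phi)+\dist(v,\psi)+\dist(w,\chi)\big\}.
\end{align*}

Step 2 takes $O(n^{3\ell+1})$ arithmetic operations. The other steps take polynomial time with an absolute exponent. No step uses $\eps$ or $\sigma$.

\section{Main Result}

In the two upper bounds, $\eps$ and $\sigma$ may vary with $n$, and ``large $n$'' refers to a threshold that depends only on the parameters being fixed.

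\subsection{Finite spectrum}

\begin{theorem}\label{thm:main}
Fix $c>0$ and $r,B,\lambda,A$, and take $\gamma=\lambda/(8rB^3)$. There is a constant $C$, depending only on these parameters, such that the following holds for every $F$ with spectrum $(r,B,\lambda)$.
\begin{itemize}
\item[(a)] For large $n$,
\[
\MSE(\hat F_1)\le C\Big(\frac{\sigma^2}{pn^2}+\eps^2+n^{-A}\Big),
\]
and with probability at least $1-n^{-A}$,
\[
\|\hat F_1-F\|_{\max}\le C\Big(\sigma\sqrt{\frac{\log n}{pn^2}}+\eps+n^{-A}\Big).
\]
\item[(b)] Fix also $\tau,\beta$. There is a constant $C'$, which may depend on $\beta$ as well, such that if $F$ is $(\tau,\beta)$-represented and $\eps\le\tau/C$, then for large $n$, with probability at least $1-n^{-A}$,
\[
\|\hat F_2-F\|_{\max}\le(5+C\tau)\,\eps+C'\Big(\sigma\sqrt{\frac{\log n}{pn^2}}+n^{-A}\Big).
\]
\end{itemize}
\end{theorem}

For a Lipschitz latent function every fixed $\tau$ is allowed. For fixed small $\eps$, the choice $\tau=C\eps$ gives MEE at most $5\eps+O(\eps^2)+o(1)$.

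\subsection{Beyond finite spectrum}

If $F$ is within $\eps$ of a tensor with finite spectrum, we can absorb the difference into $E$, after rescaling if necessary. Theorem \ref{thm:main}(a) then gives additional errors $O(\eps^2)$ and $O(\eps)$, in place of $O(\eps)$ and $O(\sqrt\eps)$ in \cite{SY}. For a Lipschitz function, no low rank approximation is needed.

\begin{theorem}\label{thm:lip}
Fix $c>0$, $A$ and $\beta,\delta\in(0,1]$, and take $\gamma=\delta\beta^3/40$. For large $n$ and every $(\tau,\beta)$-represented $F$, with probability at least $1-n^{-A}$,
\[
\|\hat F_3-F\|_{\max}\le7\eps+6\tau+\delta .
\]
\end{theorem}

By Section \ref{sec:compare}, for a Lipschitz latent function the term $6\tau+\delta$ can be made smaller than any given constant.

\subsection{Lower bounds}

The rates and the constants $5$ and $7$ cannot be improved, whatever the running time.

\begin{theorem}\label{thm:lower}
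There are absolute constants $c_1,C_1>0$ with the following property. In each case below, for large $n$ and every estimator $\hat F$, there is an instance of the latent variable model, with $f$ 1-Lipschitz in each variable, that satisfies the stated bound. The perturbation and the noise law may depend on $\theta$, and probabilities include the draw of $\theta$.
\begin{itemize}
\item[(a)] For $\eps=0$ and $\sigma\in(0,2]$, the MEE is at least $c_1\sigma\rho$ with probability at least $1/2$, and $\MSE(\hat F)\ge c_1\sigma^2/(pn^2)$.
\item[(b)] For fixed $\eps\in(0,c_1]$ and $p=o(1/n)$, the MEE is at least $5\eps-C_1\eps^2$ with probability at least $1/3$, even with $\sigma=0$.
\item[(c)] For fixed $\eps\in(0,c_1]$, $\sigma=2$ and $p=o(1/n)$, the MEE is at least $7\eps-C_1\eps^2$ with probability at least $1/3$.
\end{itemize}
In (a) and (b), $F$ has spectrum $(1,2,\frac1{10})$. In (c), $F$ has Tucker rank at most three.
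\end{theorem}

The singular values of the tensor in (c) shrink with $\eps$. The gap between $5$ and $7$ is therefore caused by conditioning and persists at bounded rank.

\subsection{Discussion of Assumptions}

The exponent of the running time grows as $c$ decreases. If $pn^{3/2}\to\infty$, we may take $c$ large and $\ell=4$. Extending Theorem \ref{thm:main} to some $p=o(n^{-3/2})$ in polynomial time would solve planted noisy 3-XOR with $o(n^{3/2})$ equations. There is low degree evidence against this \cite{Mao,SH}; we prove no computational lower bound ourselves.

Our constants are very large and the algorithm is slower than those of \cite{SY,CLPC}. Unlike \cite{CLPC}, we do not let the rank grow with $n$. As in \cite{SY}, the perturbation may depend on $F$ but not on the sample or the realized noise.

\section{Proof}

Here we prove Theorems \ref{thm:main} and \ref{thm:lip}. Both rest on the next lemma, which says that replacing a test function by its cell averages is almost invisible to $M$. It assumes no structure and is proved in Section \ref{sec:regular}.

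\begin{lemma}\label{lem:regular}
For every fixed symmetric $M$ with $\|M\|_{\max}\le1$, with probability $1-O(n^{-A-1})$, uniformly in $M$, the partition of Step 3 satisfies
\begin{equation}\label{eq:reg}
|M(g-\Pi g,y,z)|\le\gamma\qquad\text{for all }g,y,z\in[-1,1]^n .
\end{equation}
\end{lemma}

We also use two routine estimates, proved in the Appendix.

\begin{lemma}\label{lem:conc}
For large $n$, with probability at least $1-e^{-n}$,
\begin{equation}\label{eq:noise}
|Z(u,y,z)|\le5\sigma/\sqrt n\qquad\text{for all }u\in[n]\text{ and }y,z\in[-1,1]^n .
\end{equation}
Next, fix a tensor $D$, a coordinate $u$ and sets $J,J'$ of size at least $\zeta n$. Then $X=(R_t(D)-D)(u,J,J')$ satisfies
\begin{equation}\label{eq:samp}
\E X^2\le\frac{C\|D\|_{\max}^2}{pn^2},\qquad \bP\big(|X|>C\rho\|D\|_{\max}\big)\le n^{-A-4},
\end{equation}
where $C$ depends only on $\zeta$ and $A$.
\end{lemma}

We always apply \eqref{eq:samp} conditionally on $M$ and on the earlier batches, which Step 1 permits. Since \eqref{eq:noise} is uniform, it applies to sets that depend on the data. Note that $n^{-1/2}\le(pn^2)^{-1/2}\le\rho=o(n^{-1/5})$. In the next two subsections $C$ denotes constants that depend only on $c,r,B,\lambda,A$.

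\subsection{Analyzing the reconstruction map}

\begin{lemma}\label{lem:stable}
In the setting of Theorem \ref{thm:main}, suppose that $n$ is large, $\eps\le\gamma$, and \eqref{eq:reg} and \eqref{eq:noise} hold. For a tensor $W$ let
\[
\Delta_u=\max_{\text{\rm cells }J,J'}|(W-F)(u,J,J')|,\qquad\bar\Delta=\av_u\Delta_u,\qquad\Delta=\max_u\Delta_u .
\]
If $\Delta\le1/C$, then $D=\Psi(W)-F$ satisfies
\begin{equation}\label{eq:stable}
|D(u,v,w)|\le C(\Delta_u+\Delta_v+\Delta_w+\bar\Delta).
\end{equation}
Moreover, there are bilinear forms $Q_u$ on $\R^r$, of norm at most $C\Delta$, with
\begin{equation}\label{eq:linear}
\big|D(u,v,w)-Q_u[x_v,x_w]-Q_v[x_u,x_w]-Q_w[x_u,x_v]\big|\le C\Delta^2 .
\end{equation}
\end{lemma}

\begin{proof}
We first show that the cells detect every latent direction. Let $\bar X$ be the $K\times r$ matrix whose rows are the cell means $\bar x_J^T$, and put $P=I-\sum_J\frac{|J|}n\bar x_J\bar x_J^T$. For a unit vector $\xi$ let $g(u)=\xi^Tx_u$, so that $\av_u(g-\Pi g)(u)\,x_u=P\xi$. Let $x^i$ be the function giving the $i$-th component of $x_u$. Since $F=M-E-Z$,
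\[
|\Lambda[P\xi,e_i,e_j]|=|F(g-\Pi g,x^i,x^j)|\le B^3(\gamma+2\eps+10\sigma/\sqrt n)\le4B^3\gamma .
\]
Summing squares over $i,j$ gives $\lambda\|P\xi\|\le4rB^3\gamma=\lambda/2$. Hence $\bar X^T\bar X\succeq I-P\succeq I/2$.

Let $S_u,H,\alpha_u$ be the quantities of Step 4 computed from $F$. With $\Gamma=\Lambda_{(1)}(\bar X\otimes\bar X)^T$ we have $S_u=x_u^T\Gamma$ and $H_{(1)}=\bar X\Gamma$. Here $s_r(\Gamma)\ge\lambda/2$, so $H_{(1)}$ has rank $r$ and $s_r(H_{(1)})\ge\lambda/3$. Both factors have full rank, so $H_{(1)}^+=\Gamma^+\bar X^+$ and $\alpha_u=x_u^T\bar X^+$. Thus $\|\alpha_u\|\le\sqrt2B$ and $\alpha_u\bar X=x_u^T$, which gives
\[
H[\alpha_u,\alpha_v,\alpha_w]=\Lambda[x_u,x_v,x_w]=F(u,v,w).
\]

Now $\|\hat H-H\|_{\max}\le\bar\Delta/\nu$, and so $\|\hat H_r-H_{(1)}\|\le2\|\hat H_{(1)}-H_{(1)}\|\le C\bar\Delta$. For small $\Delta$ this gives $s_r(\hat H_r)\ge\lambda/6$. Lemma \ref{lem:tools}(c) then gives $\|\hat\alpha_u-\alpha_u\|\le C(\Delta_u+\bar\Delta)$. Expanding $\hat H[\hat\alpha_u,\hat\alpha_v,\hat\alpha_w]$ around $H[\alpha_u,\alpha_v,\alpha_w]$ proves \eqref{eq:stable}. The terms of order at least two are $O(\Delta^2)$. The first order terms are those in \eqref{eq:linear}, with
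\[
Q_u[x_v,x_w]=\tfrac13(\hat H-H)[\alpha_u,\alpha_v,\alpha_w]+H[\hat\alpha_u-\alpha_u,\alpha_v,\alpha_w].
\]
This defines a bilinear form because $\alpha_v=x_v^T\bar X^+$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By clipping, (a) is trivial when $\eps$ exceeds any given positive constant. In (b) that case is excluded by taking $C$ large. So assume that $\eps\le\eps_0$ for a sufficiently small constant $\eps_0\le\gamma$. We work on the event that \eqref{eq:reg} and \eqref{eq:noise} hold, and that the deviation bound in \eqref{eq:samp} holds in each of its $O(n^3)$ uses below. This event fails with probability $O(n^{-A-1})$.

\medskip\noindent{\em Entrywise error of $\hat F_1$.}
Let $e_t=\|F^t-F\|_{\max}$, and let $\Delta^t_u,\Delta^t$ refer to $W^t$. We have
\begin{equation}\label{eq:W}
W^t-F=E+Z+\big(R_t(M-F^{t-1})-(M-F^{t-1})\big).
\end{equation}
By Lemma \ref{lem:conc},
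\[
\Delta^t\le\eps+C\sigma/\sqrt n+C\rho(\eps+\sigma+e_{t-1}).
\]
If $e_{t-1}\le1$, then $\Delta^t\le\eps_0+o(1)$, so Lemma \ref{lem:stable} applies and $e_t\le C\Delta^t\le1$. Since $e_0\le1$, this holds in every round, and $e_t\le C(\eps+\sigma\rho)+n^{-1/5}e_{t-1}$. As $T-1=5A$, we conclude that
\begin{equation}\label{eq:last}
e_{T-1},\ e_T,\ \Delta^T\le C(\eps+\sigma\rho+n^{-A}).
\end{equation}

\medskip\noindent{\em Mean squared error of $\hat F_1$.}
Condition on $M$ and on the batches before $\Omega_T$, and suppose that the events concerning them hold. By \eqref{eq:W}, \eqref{eq:noise} and the variance bound in \eqref{eq:samp}, summed over the $K^2$ pairs of cells,
\[
\E(\Delta_u^T)^2\le C\Big(\eps^2+\frac{\sigma^2}n+\frac{(\eps+\sigma+e_{T-1})^2}{pn^2}\Big)\le C\Big(\eps^2+\frac{\sigma^2}{pn^2}+n^{-A}\Big).
\]
On the good event, \eqref{eq:stable} bounds the average squared error by $C\av_u(\Delta_u^T)^2$. Off that event it is at most $4$. This proves (a).

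\medskip\noindent{\em Entrywise error of $\hat F_2$.}
By \eqref{eq:last} and the assumption on $\eps$, we have $e_T\le\tau/2$ and $\Delta^T\le\tau$ for large $n$. Hence $N_u$ contains every $a$ with $d_F(u,a)\le\tau$, so $|N_u|\ge\beta n$. Also, every $a\in N_u$ has $d_F(u,a)\le3\tau$, and therefore
\begin{equation}\label{eq:close}
\lambda\|x_u-x_a\|\le\|\Lambda[x_u-x_a,\cdot,\cdot]\|_F=\Big(\av_{v,w}\big(F(u,v,w)-F(a,v,w)\big)^2\Big)^{1/2}\le3\tau .
\end{equation}
With $D=F^T-F$,
\[
\hat F_2-F=\big(D-\cN(D)\big)+\cN(E)+\cN(Z)+\cN\big(R_{T+1}(M-F^T)-(M-F^T)\big).
\]
The operator $\cN$ increases the max norm by a factor of at most $5$, so the second term is at most $5\eps$. Apply Lemma \ref{lem:conc} to all triples $(u,N_v,N_w)$, and note that the value at $(N_u,N_v,N_w)$ is an average of values at such triples. This bounds the last two terms by $C'\rho(\sigma+\eps+e_T)$.

For the first term, apply $\cN$ to the array $(u,v,w)\mapsto Q_u[x_v,x_w]$ from \eqref{eq:linear}. By \eqref{eq:close}, dropping the averaging in the second and third arguments changes the result by at most $C\tau\Delta^T$. With $\bar Q_u=\av_{a\in N_u}Q_a$, what remains is
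\[
(Q_u+\bar Q_u+\bar Q_u-2\bar Q_u)[x_v,x_w]=Q_u[x_v,x_w].
\]
The same holds for the other two arrays in \eqref{eq:linear}. Hence
\[
\|D-\cN(D)\|_{\max}\le C\tau\Delta^T+C(\Delta^T)^2\le C\tau\Delta^T .
\]
Part (b) follows from \eqref{eq:last}, since $C'\rho\le\tau$ for large $n$. \qed

\subsection{Proof of Theorem \ref{thm:lip}}

With probability $1-O(n^{-A-1})$, \eqref{eq:reg} and \eqref{eq:noise} hold and $(Y-G)(u,J,J')=o(1)$ uniformly over coordinates and cells. Taking convex combinations,
\begin{equation}\label{eq:YG}
(Y-G)(u,\psi,\chi)=o(1),\qquad(Y-G)(\phi,\psi,\chi)=o(1)
\end{equation}
uniformly over $u$ and $\phi,\psi,\chi\in\cD$.

Let $g_u\le1/\beta$ be the density of the uniform distribution on $\{a:d_F(u,a)\le\tau\}$. Round the cell masses of $\Pi g_u$ up or down, preserving their sum. This gives $\phi_u\in\cD$ with $|\phi_u-\Pi g_u|\le\gamma$ pointwise. Since $G=M-Z$ and $\|G\|_{\max}\le1$, all densities $y,z$ satisfy
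\begin{equation}\label{eq:swap}
|G(g_u-\phi_u,y,z)|\le4\gamma/\beta^3+o(1)+\gamma\le\gamma':=6\gamma/\beta^3 .
\end{equation}
We have $|G(u,\psi,\chi)-G(g_u,\psi,\chi)|\le2\eps+\tau$ for densities $\psi,\chi$, and $|G(g_u,g_v,g_w)-F(u,v,w)|\le\eps+3\tau$. Combining these with \eqref{eq:YG} and \eqref{eq:swap},
\begin{align}
\dist(u,\phi_u)&\le2\eps+\tau+\gamma'+o(1),\label{eq:d}\\
|Y(\phi_u,\phi_v,\phi_w)-F(u,v,w)|&\le\eps+3\tau+3\gamma'+o(1).\label{eq:centre}
\end{align}

Replacing $\phi$ by $\phi_u$ changes $Y(\phi,\psi,\chi)$ by at most $\dist(u,\phi)+\dist(u,\phi_u)$, and by symmetry the same holds in the other two arguments. So every term of the minimum defining $\hat F_3(u,v,w)$ is at least $Y(\phi_u,\phi_v,\phi_w)-\Sigma$, where
\[
\Sigma=\dist(u,\phi_u)+\dist(v,\phi_v)+\dist(w,\phi_w).
\]
The term indexed by $(\phi_u,\phi_v,\phi_w)$ equals $Y(\phi_u,\phi_v,\phi_w)+\Sigma$. By \eqref{eq:d} and \eqref{eq:centre}, the error is at most $7\eps+6\tau+6\gamma'+o(1)$. Finally, $6\gamma'=0.9\,\delta$. \qed

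\section{Proving that the partition is regular}\label{sec:regular}

In this section $M$ is fixed and only the batches are random.

\subsection{Positivity of the ideal similarity}

Define
\[
P(b_1,\dots,b_\ell)=\av_{a\in[n]^\ell}\prod_{i=1}^\ell M(b_i,a_i,a_{i+1}),\qquad \bar P(u;b)=\av_\pi P(u,b_{\pi(2)},\dots,b_{\pi(\ell)}),
\]
where $b=(b_2,\dots,b_\ell)$. The ideal similarity is
\begin{equation}\label{eq:Phi}
\Phi(u,v)=\av_b\bar P(u;b)\bar P(v;b)=\av_\pi\av_bP(u,b_2,\dots,b_\ell)\,P(v,b_{\pi(2)},\dots,b_{\pi(\ell)}).
\end{equation}
The two expressions agree by relabelling $b$. Clearly $|\Phi(u,v)|\le1$.

\begin{lemma}\label{lem:pos}
For all $g,y,z\in[-1,1]^n$, we have $|M(g,y,z)|^{2\ell}\le\langle g,\Phi g\rangle$.
\end{lemma}

\begin{proof}
Let $M_g$ be the symmetric matrix with entries $M(g,a,a')/n$. The function $b\mapsto\prod_{i\ge2}g(b_i)$ is bounded by one and invariant under permutations. By Cauchy--Schwarz,
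\[
\langle g,\Phi g\rangle=\av_b\Big(\av_ug(u)\bar P(u;b)\Big)^2\ge\Big(\av_{u,b}g(u)\bar P(u;b)\prod_{i\ge2}g(b_i)\Big)^2=(\operatorname{tr}M_g^\ell)^2 .
\]
Since $\ell$ is even, $\operatorname{tr}M_g^\ell\ge\|M_g\|^\ell\ge|M(g,y,z)|^\ell$.
\end{proof}

\subsection{Overlaps between configurations}

Consider one Bernoulli($q_0$) batch, with indicators $I_h$. Let $V=\sum\E I_hI_{h'}$, where the sum is over ordered pairs of configurations that share an entry, including $h=h'$.

\begin{lemma}\label{lem:overlap}
For large $n$, $V\le2\cdot9^\ell\mu$.
\end{lemma}

\begin{proof}
Fix $h$. The coordinates $u_h,v_h$ lie in one of its entries each, and its other coordinates lie in two.

First count the $h'$ with the same set of entries. A configuration is determined by the ordered lists of entries of its two cycles, because consecutive entries meet exactly in a link. The lists begin with the entries containing $u_h$ and $v_h$, in one of two orders. Each later entry meets its predecessor, which leaves at most three choices. So there are at most $2\cdot3^{2\ell-2}\le9^\ell$ such $h'$, and these pairs contribute at most $9^\ell\mu$ in total.

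Now let $O$ be a set of $j$ entries of $h$, where $0<j<2\ell$. Let $s$ be the number of coordinates that lie in exactly one entry of $O$. We claim that $s\ge3$. A cycle that is partly but not wholly contained in $O$ supplies at least two links that count towards $s$. There are four cases.
\begin{itemize}
\item Both cycles are partial. Then $s\ge4$.
\item One is partial and the other is absent. A pendant of the first is a third coordinate.
\item One is partial and the other is complete. The complete cycle supplies $u_h$ or $v_h$.
\item One is complete and the other is absent. Then $s=\ell\ge4$.
\end{itemize}
The set $O$ covers $(3j+s)/2$ coordinates. So the number of $h'$ whose common entries with $h$ are exactly $O$ is at most a constant times $n^{3\ell+1-(3j+s)/2}$. Each has $\E I_hI_{h'}=q_0^{2\ell}q_0^{2\ell-j}$. Together they contribute at most a constant times
\[
q_0^{2\ell}\,n^{3\ell+1-(3j+s)/2}\,n^{-3(2\ell-j)/2}=q_0^{2\ell}n^{1-s/2}\le q_0^{2\ell}n^{-1/2}.
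\]
Summing over $O$ and $h$ gives $o(\mu)$.
\end{proof}

\subsection{Concentration of the similarities}

\begin{lemma}\label{lem:cut}
With probability $1-O(n^{-A-1})$, $\|\hat\Phi-\Phi\|_\square\le\eta$.
\end{lemma}

\begin{proof}
For $y,z\in\{\pm1\}^n$ let $\omega_h=y(u_h)z(v_h)M_h\in[-1,1]$, so that $\langle y,\hat\Phi z\rangle=\mu^{-1}\sum_h\omega_hI_h$. Let $\bar\omega=\av_{h\in\cH}\omega_h$. By \eqref{eq:Phi}, $\langle y,\Phi z\rangle$ is the same average without the requirement that the coordinates be distinct. Hence $\bar\omega=\langle y,\Phi z\rangle+O(1/n)$.

In one thinned batch, apply Lemma \ref{lem:tools}(b) with weights $1+\omega_h$. By Lemma \ref{lem:overlap} and \eqref{eq:ell},
\[
\bP\Big(\sum_h(1+\omega_h)I_h\le\mu\big(1+\bar\omega-\tfrac\eta3\big)\Big)\le\exp\Big(-\frac{\eta^2\mu}{144\cdot9^\ell}\Big)\le e^{-3n}.
\]
With probability at least $1-(A+1)e^{-n}$, none of these events occurs, for any of the $4^n$ pairs $(y,z)$ and any thinned batch.

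The count $\sum_hI_h$ has mean $\mu$ and variance at most $V$. By Chebyshev's inequality it exceeds $(1+\eta/3)\mu$ with probability $O(1/n)$. The batches are independent, so the smallest count exceeds this value with probability $O(n^{-A-1})$.

Outside these events, subtracting the count of the chosen batch gives
\[
\langle y,\hat\Phi z\rangle\ge\bar\omega-2\eta/3\ge\langle y,\Phi z\rangle-\eta
\]
for all sign vectors. Replacing $y$ by $-y$ gives the opposite inequality. The norm $\|\cdot\|_\square$ is attained at sign vectors, so the lemma follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:regular}}

Assume that $\|\hat\Phi-\Phi\|_\square\le\eta$. Consider a round of Step 3 that refines $\Pi$ to $\Pi'$, and suppose that $\langle y,(I-\Pi)\hat\Phi z\rangle\ge3\eta$. Since $|y-\Pi y|\le2$ and $\Pi'y=y$,
\[
\langle y,(\Pi'-\Pi)\Phi z\rangle=\langle y,(I-\Pi)\Phi z\rangle\ge\eta .
\]
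By Cauchy--Schwarz and Pythagoras, the mean square of the entries of $\Pi\Phi$ grows by at least $\eta^2$ in this round. It never decreases and is at most one, so this cannot happen in all $k$ rounds. Hence in some round $\|(I-\Pi)\hat\Phi\|_\square\le3\eta/\alpha_0$.

Let $\Pi_*$ be the projection after all $k$ rounds and before merging. For $g\in[-1,1]^n$ put $g_0=(g-\Pi_*g)/2\in[-1,1]^n$. The projection $\Pi$ of the round just found annihilates $g_0$. Therefore
\[
\langle g_0,\Phi g_0\rangle\le\langle g_0,(I-\Pi)\hat\Phi g_0\rangle+\eta\le4\eta/\alpha_0=(\gamma/4)^{2\ell}.
\]
Lemma \ref{lem:pos} gives $|M(g-\Pi_*g,y,z)|\le\gamma/2$ for all $y,z\in[-1,1]^n$.

The small cells contain $n'\le2^k\nu n=\gamma n/8$ coordinates in total. Merging them changes the cell average of $g$ by at most $2$ on these coordinates, and by at most $2n'/|J|$ on the largest cell $J$. The average absolute change is at most $4n'/n\le\gamma/2$. Since $\|M\|_{\max}\le1$, \eqref{eq:reg} follows. \qed

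\section{Proof of Theorem \ref{thm:lower}: lower bounds}

\subsection{The statistical rates}

Let $f=g^{\otimes3}$ with $g(\theta)=\frac12+\frac{\sigma\theta}{24}$, so that $\frac18\le f\le\frac18+\frac\sigma{16}$. Let each entry of $M$ take the values $\frac18\pm\frac\sigma4$ with mean $F$. The larger value has probability in $[\frac12,\frac58]$.

Let $1/h$ be an even integer. Cut $[0,1]$ into intervals of length $h$ and swap them in adjacent pairs. Let $\theta^{(j)}$ result from applying this map to $\theta_j$ only. It has the same law as $\theta$. Passing to $\theta^{(j)}$ changes each entry of $F$ containing $j$ by an amount between $\sigma h/96$ and $\sigma h/16$, and changes no other entry. The probability of the larger value moves by at most $h/8$. So, given $\theta$, the Kullback--Leibler divergence of the data under $\theta^{(j)}$ from the data under $\theta$ is at most $pn^2h^2$.

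Choose $h$ of order $\rho$ with $pn^2h^2\le\frac14\log n$. Given $\theta$, the $n$ tensors generated by the $\theta^{(j)}$ are $\sigma h/96$ apart in max norm, as their diagonal entries show. By Fano's inequality, for uniform $j$ the MEE is at least $\sigma h/192$ with probability at least $\frac12$. Averaging over $\theta$ gives the first claim.

For the MSE, choose $h$ of order $(pn^2)^{-1/2}$ with $pn^2h^2\le\frac12$. By Pinsker's inequality, the laws of the data under $\theta$ and $\theta^{(u)}$ are at total variation distance at most $\frac12$. The two mean squared errors at $(u,v,w)$ therefore sum to at least $\frac14(\sigma h/96)^2$. Averaging over $\theta$ and over entries proves (a).

\subsection{The constant five}

Put $b=500\eps$ and $t=8\eps e^{-5b}\le b$. Consider the two functions
\[
f_\pm(\theta_1,\theta_2,\theta_3)=\tfrac18\exp\big(\mp t+b(\theta_1+\theta_2+\theta_3)\big).
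\]
For small $\eps$ they are 1-Lipschitz and generate tensors $F_\pm$ with spectrum $(1,2,\frac1{10})$. In the instance with sign $\pm$, let $\vartheta_j=\theta_j\mp2t/b$ for $j\le3$ and $\vartheta_j=\theta_j$ otherwise. Put $G_0(u,v,w)=\frac18\exp(b(\vartheta_u+\vartheta_v+\vartheta_w))$. On an entry with $i$ indices in $\{1,2,3\}$, counted with multiplicity,
\[
F_\pm=e^{\pm(2i-1)t}G_0 .
\]
Take $Z=0$. Let $M=G_0$ when $i\le1$, and $M=F_\pm$ otherwise. The perturbation is at most $\frac18e^{t+3b}(e^t-1)\le\frac t8e^{5b}=\eps$.

The two laws of $\vartheta$ are at total variation distance at most $12t/b<\frac15$. At most $6n$ entries have $i\ge2$, and with probability $1-o(1)$ none of them is observed. So the instances can be coupled to have the same $\vartheta$ and the same data with probability at least $\frac45-o(1)$. On that event $\vartheta\in[0,1]^n$, and
\[
F_+(1,2,3)-F_-(1,2,3)\ge\tfrac18(e^{5t}-e^{-5t})\ge10\eps e^{-2500\eps}.
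\]
In one of the instances, the estimator errs by at least half of this with probability at least $\frac25-o(1)$. This proves (b).

\subsection{The constant seven}

We add a weak component that the perturbation hides completely. Let $\eps\le\frac1{12}$ and $t=\eps/(1+72\eps)$. Define two continuous piecewise linear functions. The function $a$ equals $-2t$ on $[0,\frac13]$ and $2t$ on $[\frac23,1]$. The function $s$ equals $0$ on $[0,1-4\eps]$ and $1$ on $[1-\eps,1]$. Each is linear in between. Write $a_u=a(\theta_u)$ and $s_u=s(\theta_u)$, and let
\[
F(u,v,w)=a_u+a_v+a_w+t\big[2s_us_vs_w+(1-s_u)(1-s_v)(1-s_w)-1\big].
\]
The bracket is multilinear and lies in $[-1,1]$ at the corners of the unit cube, hence everywhere in it. The slope of $f$ in each variable is at most $\max(12t,2t/(3\eps))\le1$. The Tucker rank is at most three, with factors $1,a,s$.

Choose a set $U$ of three coordinates uniformly among those with $\theta_u\ge1-\eps$. (If there are fewer than three, which has probability $o(1)$, take $E=0$.) The entry of $F$ indexed by $U$ equals $7t$. Put $\xi_u=s_u-\E[s_u\mid a_u]$. Since $a$ is constant on $[\frac23,1]$, we have $0\le s_u-\xi_u\le12\eps$. Define the symmetric tensor $G$ by
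\[
G(u,v,w)=\begin{cases}a_u+a_v+a_w,&u,v,w\notin U,\\ a_v+a_w+2t\xi_v\xi_w,&u\in U,\ v,w\notin U,\end{cases}
\]
and $G=F$ on entries with at least two indices in $U$. In the first case $|F-G|\le t$. In the second, $F=a_v+a_w+t+2ts_vs_w$, so $|F-G|\le t+72t\eps=\eps$. Let the entries of $M$ be independent signs with mean $G$.

We now compute the law of $U$ and the data. Compare the law of $(U,\theta)$ with the planted law, under which $U$ is uniform, the $\theta_u$ with $u\in U$ are uniform on $[1-\eps,1]$, and the others are uniform on $[0,1]$, all independently. If $n_1$ coordinates have $\theta_u\ge1-\eps$, the likelihood ratio is $\binom{n_1}3/(\binom n3\eps^3)$, which tends to one in probability. So we may use the planted law, at a cost $o(1)$ in total variation.

Form a multigraph on $[n]\setminus U$ with an edge $vw$ for each observed entry $\{u,v,w\}$ with $u\in U$ and $v,w\notin U$. Its expected number of cycles, including loops and double edges, is at most $\sum_{j\ge1}(3np)^j=o(1)$. So with probability $1-o(1)$ it is a forest and no observed entry has two indices in $U$.

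Condition on $U$, on such an $\Omega$, and on $(a_v)_{v\notin U}$. The $\xi_v$ with $v\notin U$ are then independent and centered. The probability of seeing given signs $M_e$ on the edges of the forest is
\[
\E\prod_{e=vw}\tfrac12\big(1+M_e(a_v+a_w)+2tM_e\xi_v\xi_w\big)=\prod_{e=vw}\tfrac12\big(1+M_e(a_v+a_w)\big).
\]
Indeed, every nonempty set of edges of a forest has a vertex of degree one, so every term involving $\xi$ has mean zero. The other observed entries do not involve $\xi$. Thus the observations are conditionally independent signs, and the mean of each is the sum of $a_v$ over its indices outside $U$.

The law of $a_v$ is symmetric. Hence, up to $o(1)$ in total variation, the joint law of $U$ and the data is unchanged when all observations are negated. Negating $f$, $E$ and $Z$ gives a second valid instance, in which the entry indexed by $U$ is $-7t$. In one of the two instances, the estimator errs on this entry by at least $7t\ge7\eps-504\eps^2$ with probability at least $\frac12-o(1)$. By averaging, the random choice of $U$ can be replaced by a function of $\theta$. This proves (c). \qed

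\appendix
\section{Useful Lemmas and Omitted Proofs}

\begin{lemma}\label{lem:tools}
The following results are known.
\begin{itemize}
\item[(a)] \emph{(Alon and Naor \cite{AN}.)} There are an absolute constant $\alpha_0\in(0,1]$ and a deterministic polynomial time algorithm that, given an $n\times n$ array $W$, finds $y,z\in\{\pm1\}^n$ with $\langle y,Wz\rangle\ge\alpha_0\|W\|_\square$.
\item[(b)] \emph{(Janson \cite{Jan}.)} Consider a random set whose elements are included independently, and a finite family of nonempty sets indexed by $h$. Let $I_h$ indicate that the $h$-th set is contained in the random set. Let $V=\sum\E I_hI_{h'}$, summed over ordered pairs of intersecting sets, including $h=h'$. If $X=\sum_hw_hI_h$ with $w_h\in[0,2]$, then $\bP(X\le\E X-t)\le\exp(-t^2/(8V))$ for $t\ge0$.
\item[(c)] \emph{(Wedin \cite{Wed}.)} If $P$ and $Q$ have the same size and rank, then $\|P^+-Q^+\|\le2\|P^+\|\|Q^+\|\|P-Q\|$.
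\end{itemize}
\end{lemma}

Part (b) is usually stated for unit weights, with $2V$ in the denominator. Repeating sets gives it for integer weights, with denominator $2\sum w_hw_{h'}\E I_hI_{h'}$. Scaling and continuity extend this to nonnegative weights, and for $w_h\le2$ the denominator is at most $8V$.

\begin{proof}[Proof of Lemma \ref{lem:conc}]
For fixed $u$ and sign vectors $y,z$, the quantity $n^2Z(u,y,z)$ is a sum of at most $n^2$ independent centered terms, each bounded by $2\sigma$. By Hoeffding's inequality, its absolute value exceeds $5\sigma n^{3/2}$ with probability at most $2e^{-25n/8}$. A union bound over the $n4^n$ choices, followed by bilinearity, gives \eqref{eq:noise}.

The variable $X$ is a sum of at most $n^2$ independent centered terms, one for each entry containing $u$. Each entry has weight at most $2/(\zeta n)^2$ in the average. So each term is bounded by $2\|D\|_{\max}/(\zeta^2qn^2)$, and the total variance is at most $4\|D\|_{\max}^2/(\zeta^4qn^2)$. Since $q\ge p/m$, this gives the first bound in \eqref{eq:samp}. Bernstein's inequality gives $|X|\le C(\rho+\rho^2)\|D\|_{\max}$ with probability at least $1-n^{-A-4}$, and $\rho\le1$ for large $n$.
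\end{proof}

\end{document}
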